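\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbZ}{\mathbb{Z}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dpure}{d_{\mathrm{pure}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Classification of Privacy Metrics with Tight Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rao differential privacy measures privacy loss with a distance between densities, and its budgets compose by the same square-root rule as those of Gaussian differential privacy (GDP). We explain this coincidence by finding all definitions of this kind. Consider any intrinsic distance that respects post-processing and random choice among mechanisms. Suppose it has a composition rule that is accurate, up to a constant factor, whenever a mechanism is repeated. We assume nothing about the form of the distance or of the rule. We prove that, up to constant factors, the distance is either the Rao distance or a member of a single family $d_p$, $1\le p\le2$, defined by the generalized Gaussian mechanism. The ends of this family are pure differential privacy and GDP. In particular, Rao privacy and GDP are different, and they are the only two such definitions with square-root composition. We also give the complete lists when the random-choice axiom is dropped and when the rule must be accurate for compositions of different mechanisms.
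\end{abstract}

\section{Introduction and Motivation}

Differential privacy (DP) \citep{dwork2006} asks that the output of a mechanism have nearly the same law on adjacent datasets. Many versions of DP summarize the discrepancy by one number, the privacy budget. Such a number is useful because it comes with rules. Post-processing does not increase it, a group of individuals is protected at a multiple of it, and the budget of repeated releases can be computed from the budget of one.

\citet{soto2025} proposed that the budget be a true distance between densities, and chose the geodesic distance of \citet{rao1945}. The resulting notion, Rao DP, composes by the Pythagorean rule. So does Gaussian differential privacy (GDP) \citep{dong2022}, although it is built from hypothesis tests. Soto suspected that the two notions measure the same thing, and also found the special role of the Gaussian law in GDP arbitrary.

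Behind these remarks is a general question: \textit{which distances give a definition of privacy with a tight composition rule?} Post-processing alone is a weak restriction. For instance, every $L^q$ norm of the score defines an intrinsic distance that respects it. Having a valid upper bound for composition is also a weak restriction, since the triangle inequality always supplies one. We call a rule \textit{tight} if it gives the budget of $n$ repetitions up to a constant factor, for every mechanism and every $n$. This requirement turns out to determine both the distance and the rule, up to a short list.

The main contributions of this paper are the following. Equivalence always means that two budgets agree up to a constant factor on every mechanism.
\begin{enumerate}
\item We prove that a convex privacy metric (Definition \ref{def:metric}) has a tight rule if and only if it is equivalent to the Rao distance or to a generalized Gaussian distance $d_p$ with $1\le p\le 2$ (Theorem \ref{thm:main}). No noise distribution, exponent or smoothness condition appears in the hypotheses.
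\item We deduce that Rao DP and GDP are the only two privacy metrics with a tight square-root rule, and that pure DP is the only one with a tight linear rule. Every tight privacy metric other than Rao's implies GDP (Corollaries \ref{cor:pure} and \ref{cor:gdp}).
\item We classify the tight privacy metrics without assuming convexity (Theorem \ref{thm:general}), and those whose rule remains tight for different mechanisms (Theorem \ref{thm:full}).
\item We show that no convex privacy metric is at once unbounded, amplified by subsampling, and tight with a sublinear rule (Corollary \ref{cor:sub}).
\end{enumerate}

\section{Background}

In this section we fix notation, write the usual definitions of privacy as distances, and describe earlier characterizations.

Output spaces $\mcX$ are finite, and $\mcP(\mcX)$ is the set of strictly positive densities on $\mcX$. A Markov kernel $K$ sends $P$ to $KP$, and outputs that never occur are discarded. For mutually absolutely continuous laws on a general space, a distance is extended by taking the supremum over finite partitions. Every equivalence of distances passes to this extension.

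We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. The constant may depend on the distance or norm under discussion. It never depends on the output space, the densities or the number of releases. Two distances are \textit{equivalent} if $d\asymp d'$.

\subsection{Differential Privacy}

A mechanism $f_D$ has budget $\theta$ for a distance $d$ if $d(f_D,f_{D'})\le\theta$ for all adjacent datasets $D\sim D'$. Pure DP \citep{dwork2006} and GDP \citep{dong2022} correspond to
$$\dpure(P,Q)=\max_x\left|\log\frac{Q(x)}{P(x)}\right|,\qquad d_{G}(P,Q)=\sup_\phi\left|\Phi^{-1}(\mbE_Q\phi)-\Phi^{-1}(\mbE_P\phi)\right|.$$
Here $\Phi$ is the standard normal distribution function, and $\phi$ ranges over the \textit{tests}, meaning functions $\mcX\to[0,1]$ other than the constants $0$ and $1$.

Zero-concentrated DP (zCDP) \citep{bun2016} corresponds to $d_Z=\sqrt{2\rho}$, where $\rho$ is the least number such that both R\'enyi divergences of order $\alpha$ between $P$ and $Q$ are at most $\rho\alpha$ for all $\alpha>1$. R\'enyi divergences add over products, so $d_Z(P^n,Q^n)=\sqrt n\,d_Z(P,Q)$. We use the comparison
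\begin{equation}\label{eq:zg}
d_Z\le d_G\le 2d_Z.
\end{equation}
The first inequality is from \citet{dong2022} and the second is from \citet[Theorems 6 and 7]{chen2026}.

\subsection{Rao's distance}

The \textit{score} of a path of densities $P_u$ is the centered random variable $X_u=\partial_u\log P_u$ on $(\mcX,P_u)$. Rao's line element is $\|X_u\|_2$, the square root of the Fisher information. The least length of a path from $P$ to $Q$ is
$$d_R(P,Q)=2\cos^{-1}\sum_x\sqrt{P(x)Q(x)}.$$
The quantity $\cos(d_R/2)$ is multiplicative over products. Hence, with $\theta_i=d_R(P_i,Q_i)$,
\begin{equation}\label{eq:rao}
d_R(P_1\times\dots\times P_n,\,Q_1\times\dots\times Q_n)\asymp\min\Big\{1,\big(\textstyle\sum_i\theta_i^2\big)^{1/2}\Big\}.
\end{equation}
\citet{soto2025} uses $d_R$ to treat post-processing, and computes budgets with paths confined to a parametric family. The latter distance is at least $d_R$ and has the same line element, but it depends on the chosen family. In this paper Rao DP refers to $d_R$, which depends only on the two densities.

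\subsection{Earlier characterizations}

\citet{chentsov1982} proved that, up to scale, the Fisher metric is the only \textit{Riemannian} metric that respects post-processing. This excludes pure DP and GDP from the start, since neither is Riemannian. \citet{mu2021} proved that exactly additive divergences that respect post-processing are mixtures of R\'enyi divergences. The GDP budget is not exactly additive in any parametrization, and we assume no additivity.

Post-processing and convexity were proposed as privacy axioms by \citet{kifer2010}. \citet{su2024} shows that post-processing forces a budget to be a function of the trade-off curve, but this does not determine the function. The central limit theorem of \citet{dong2022} describes long compositions of very private mechanisms, whereas our conclusions hold for each single mechanism.

The closest work in aim is that of \citet{blanc2025}. They show that any algorithm that is private under their axioms can be replaced by an approximate DP algorithm for the same statistical task, at polynomial cost in samples. They do not assume that privacy is a distance between output laws. We do, and in return we obtain a complete list, with constant factors and with the mechanism unchanged.

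Our main step concerns norms of sums of independent variables, a subject studied for rearrangement invariant spaces by \citet{braverman1994} and \citet{sukochev2009}, among others. \citet{jiao2020} prove square-root growth for symmetric i.i.d.\ sums in every interpolation space between $L^2$ and the sub-Gaussian space. Theorem \ref{thm:norms} shows that only the two endpoints remain if the constants in both directions must be independent of the summand. We credit individual ideas where they are used.

\section{Privacy Metrics}

In this section we define the class of distances and state the classification. We then reduce it to a problem about norms and solve that problem.

\begin{definition}\label{def:metric}
A \textit{privacy metric} is a choice of a distance $d$ on every $\mcP(\mcX)$ with two properties.
\begin{itemize}
\item \textit{Post-processing:} $d(KP,KQ)\le d(P,Q)$ for every Markov kernel $K$.
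\item \textit{Intrinsic:} $d(P,Q)$ is the infimum of the $d$-lengths of $d$-continuous paths from $P$ to $Q$.
\end{itemize}
It is \textit{convex} if $d(\bigoplus_iw_iP_i,\bigoplus_iw_iQ_i)\le\max_id(P_i,Q_i)$ for all positive weights $w_i$ with sum one. Here $\bigoplus_iw_iP_i$ is the mixture on the disjoint union of the output spaces.
\end{definition}

Convexity says that a public random choice among mechanisms with budget $\theta$ has budget $\theta$. The triangle inequality says that groups of size $k$ are protected with budget $k\theta$. The intrinsic property, which every geodesic distance has, says that this group bound wastes nothing: any two densities at distance less than $k\theta$ are joined by $k$ steps of size at most $\theta$.

Some condition of this last kind is needed before composition rules can be compared. Otherwise one could turn the linear rule of pure DP into a square-root rule by reporting $\sqrt{\dpure}$. \citet{blanc2025} make the same observation about rescaling.

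\begin{definition}\label{def:dp}
For $1\le p\le2$, let $g_p(y)\propto\exp(-|y|^p/p)$ be the generalized Gaussian density and $G_p$ its distribution function. The \textit{generalized Gaussian distance} is
$$d_p(P,Q)=\sup_\phi\left|G_p^{-1}(\mbE_Q\phi)-G_p^{-1}(\mbE_P\phi)\right|.$$
\end{definition}

Thus $d_2=d_G$. We will see that $\dpure\le d_1\le2\dpure$.

\subsection{Composition}

\begin{definition}\label{def:tight}
A privacy metric $d$ is \textit{tight} if there are a function $F$, the rule, and a constant $C$ such that
\begin{equation}\label{eq:tight}
C^{-1}F\big(n,d(P,Q)\big)\le d(P^n,Q^n)\le F\big(n,d(P,Q)\big)
\end{equation}
for all $n$, $P$ and $Q$. It is \textit{locally tight} if, for each $n$ and $P$, \eqref{eq:tight} holds for all $Q$ in some neighborhood of $P$. The neighborhood may depend on $n$ and $P$, but $F$ and $C$ may not.
\end{definition}

Local tightness concerns only the limit of very small budgets. The following is our main result.

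\begin{theorem}\label{thm:main}
For a convex privacy metric $d$ the following are equivalent.
\begin{enumerate}
\item[(a)] $d$ is locally tight.
\item[(b)] $d$ is tight.
\item[(c)] $d$ is equivalent to $d_R$, or to $d_p$ for some $1\le p\le2$.
\end{enumerate}
The distances in (c) are convex privacy metrics, and no two of them are equivalent. Up to constant factors, their rules are those in Table \ref{tab:priv}.
\end{theorem}

\begin{table}[ht]
\centering
\caption{All tight convex privacy metrics, up to equivalence. Entries hold up to constant factors. The last column is the worst-case factor by which subsampling at rate $\lambda$ changes a budget of at most one.}
\label{tab:priv}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Distance & $n$ repetitions & Bounded & Subsampling\\\hline
Pure DP & $d_1$ & $n\theta$ & no & $\lambda$\\
Generalized Gaussian, $1<p<2$ & $d_p$ & $n^{1/p}\theta$ & no & $1$\\
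GDP, zCDP & $d_2$ & $\sqrt n\,\theta$ & no & $1$\\
Rao DP & $d_R$ & $\min\{1,\sqrt n\,\theta\}$ & yes & $\sqrt\lambda$\\\hline
\end{tabular}
\end{table}

The central step of the proof is Theorem \ref{thm:norms} below. The supporting lemmas are proved, and the pieces assembled, in Appendix \ref{ss:proofs}.

\subsection{Post-Processing and the Line Element}

We have assumed no smoothness, but post-processing supplies it. A tangent vector $v$ at $P$ is identified with its score $X=v/P$. A kernel replaces $X$ by its conditional expectation given the output.

A \textit{monotone norm} is a norm $N$ on centered, finitely valued random variables that depends only on the law and satisfies $N(\mbE[X\mid W])\le N(X)$ for every finitely valued $W$. It defines the distance
$$d_N(P,Q)=\inf\int_0^1N(\partial_u\log P_u)\,du,$$
where the infimum is over piecewise $C^1$ paths from $P$ to $Q$.

\begin{lemma}\label{lem:line}
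The map $N\mapsto d_N$ is a bijection from monotone norms to privacy metrics. Its inverse sends $d$ to the line element
$$N(X)=\lim_{t\downarrow0}t^{-1}d\big(P,(1+tX)P\big).$$
Every privacy metric is locally Lipschitz, and its line element satisfies $\mbE|X|\lesssim N(X)\lesssim\|X\|_\infty$.
\end{lemma}

In particular, two privacy metrics are equivalent exactly when their line elements are. Write $S_nX$ for the sum of $n$ independent copies of $X$, and $\xi$ for a uniform random sign. Tightness forces a power law, by a multiplicativity argument of the kind used for bases by \citet{zippin1966}.

\begin{lemma}\label{lem:exp}
If $d$ is locally tight with line element $N$, then there is $p\in[1,2]$ such that
\begin{equation}\label{eq:power}
N(S_nX)\asymp n^{1/p}N(X)\qquad\text{for all $n$ and $X$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be scores of norm one at $P$ and $P'$. For small $\theta$, continuity gives $s$ and $t$ with
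$$d(P,(1+sX)P)=d(P',(1+tY)P')=\theta,$$
and $s/\theta,\,t/\theta\to1$ as $\theta\to0$. The score of a product is the sum of the independent scores. So dividing \eqref{eq:tight} by $\theta$ and letting $\theta\to0$ gives $N(S_nX)\le CN(S_nY)$.

Put $a(n)=\sup_{N(X)=1}N(S_nX)\le n$. Then $C^{-1}a(n)N(X)\le N(S_nX)\le a(n)N(X)$ for all $X$. Applying this to $S_mX$ gives
$$C^{-1}a(m)a(n)\le a(mn)\le a(m)a(n).$$
Thus $\log a(2^m)$ is subadditive in $m$ and $\log(a(2^m)/C)$ is superadditive. By Fekete's lemma, $2^{m\kappa}\le a(2^m)\le C2^{m\kappa}$ for some $\kappa\le1$. Since $S_nX$ is a conditional expectation of $S_{n+1}X$, the function $a$ is nondecreasing, so $a(n)\asymp n^\kappa$. Finally $N(S_n\xi)\gtrsim\mbE|S_n\xi|\asymp\sqrt n$, so $\kappa\ge1/2$. Take $p=1/\kappa$.
\end{proof}

To compare different norms we need coordinates in which repetition acts simply. For a centered $X$ on $(\mcX,P)$ and $t>0$, define
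$$e_X(t)=\max\{|\mbE_RX|:\KL(R\|P)\le t\},\qquad \Lambda_X(s)=\log\mbE e^{sX},$$
where $\KL$ is the Kullback--Leibler divergence and $R$ may have zeros. The function $e_X$ is a two-sided form of the entropic value-at-risk of \citet{ahmadi2012}. We need the following standard properties.

\begin{lemma}\label{lem:e}
Let $X\ne0$ be centered and finitely valued.
\begin{enumerate}
\item[(E1)] For each $t>0$, the map $X\mapsto e_X(t)$ is a monotone norm.
\item[(E2)] $e_X$ is nondecreasing, $e_X(\lambda t)\le\lambda e_X(t)$ for $\lambda\ge1$, and $e_X(t)=\|X\|_\infty$ for large $t$.
\item[(E3)] $e_{S_nX}(nt)=ne_X(t)$.
\item[(E4)] $e_X(t)\le\big(t+\max\{\Lambda_X(s),\Lambda_X(-s)\}\big)/s$ for $s>0$. In particular, $e_X(t)\le2\|X\|_2\sqrt t$ for all sufficiently small $t$.
\item[(E5)] If $\Pr(A)\ge e^{-t}$, then $|\mbE[X\mid A]|\le e_X(t)$. Also, $\Pr(|X|>e_X(t))\le2e^{-t}$.
\item[(E6)] For fixed $t$ and all large $n$, $\Pr(3|S_nX|\ge ne_X(t))\ge e^{-nt}$.
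\end{enumerate}
\end{lemma}

From now on $r=1-1/p$. The \textit{profile} of $X$ is the sequence
$$\pi_p(X)=\big(2^{-kr}e_X(2^k)\big)_{k\in\mbZ}.$$
By (E2) and (E4) it is bounded for $1\le p\le2$ and summable for $1<p<2$. By (E3), normalized repetition shifts the profile:
\begin{equation}\label{eq:shift}
\pi_p\big(2^{-m/p}S_{2^m}X\big)_{k+m}=\pi_p(X)_k.
\end{equation}

\subsection{Classification}

\begin{definition}
A \textit{scale norm} is a shift invariant norm $\|\cdot\|_E$ on $\ell^1(\mbZ)$ such that $\|x\|_{\ell^\infty}\le\|x\|_E\le\|x\|_{\ell^1}$, and $\|x\|_E\le\|y\|_E$ whenever $|x|\le|y|$ coordinatewise. For $1<p<2$, let $d_{p,E}$ be the privacy metric with line element $N_{p,E}(X)=\|\pi_p(X)\|_E$.
\end{definition}

\begin{theorem}\label{thm:norms}
Let $N$ be a monotone norm that satisfies \eqref{eq:power}.
\begin{enumerate}
\item If $p=1$, then $N(X)\asymp\|X\|_\infty$.
\item If $1<p<2$, then $N\asymp N_{p,E}$ for some scale norm $E$.
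\item If $p=2$, then either $N(X)\asymp\|X\|_2$ or $N(X)\asymp\|\pi_2(X)\|_{\ell^\infty}$.
\end{enumerate}
\end{theorem}

The idea is that $N(X)$ can be read off from a long sum of copies of $X$, and the quantiles of that sum are given by the profile. The two cases at $p=2$ are separated by one number $\beta$, which measures how much $N$ charges for very rare events.

\begin{proof}
\textit{Step 1: symmetrization.} For any finitely valued $Y$, put $\|Y\|_N=N(\xi Y)$ with $\xi$ independent of $Y$. This is a norm that depends only on the law of $|Y|$.

Suppose $|Y|\le|Z|$. Given $(Y,Z)$, draw a sign $\xi'$ with mean $Y/Z$ (where $0/0=0$), independently of $\xi$. Then $\xi\xi'Z$ has the law of $\xi Z$, and its conditional expectation given $(Y,Z,\xi)$ is $\xi Y$. Hence $\|Y\|_N\le\|Z\|_N$. By coupling, the same holds whenever $|Z|$ stochastically dominates $|Y|$.

If $X$ is centered and $X'$ is an independent copy, then $N(X-X')=\|X-X'\|_N$. This number lies between $N(X)$ and $2N(X)$, and also between $\|X\|_N$ and $2\|X\|_N$. So $\|X\|_N\asymp N(X)$.

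\textit{Step 2: a functional on sequences.} Take nested events $A_j$, $j\in\mbZ$, with $\Pr(A_j)=\exp(-2^j)$. For a finitely supported sequence $y$, define
$$V_m(y)=\max_k|y_k|\,2^{(k+m)r}\one_{A_{k+m}},\qquad [y]=\limsup_{m\to\infty}\|V_m(y)\|_N,$$
and put $\beta=\limsup_{j\to\infty}2^{jr}\|\one_{A_j}\|_N$. The functional $[\,\cdot\,]$ is homogeneous, subadditive, shift invariant and monotone in $|y|$. For $y\neq0$ it satisfies
\begin{equation}\label{eq:beta}
\beta\|y\|_{\ell^\infty}\le[y]\le\beta\|y\|_{\ell^1}.
\end{equation}
Fix $X\ne0$. Let $x=\pi_p(X)$, $x^J=x\one_{[-J,J]}$ and $Y_m=2^{-m/p}S_{2^m}X$. By \eqref{eq:power} and \eqref{eq:shift},
$$\|Y_m\|_N\asymp N(X),\qquad e_{Y_m}(2^{k+m})=2^{(k+m)r}x_k.$$

\textit{Step 3: lower bound.} Fix $J$. By (E6), for all large $m$,
$$\Pr\big(3|Y_m|\ge2^{(k+m)r}x_k\big)\ge\Pr(A_{k+m})\qquad\text{for }|k|\le J.$$
Since the events $A_j$ are nested, $3|Y_m|$ stochastically dominates $V_m(x^J)$. Therefore
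\begin{equation}\label{eq:lower}
[x^J]\lesssim N(X),
\end{equation}
with a constant independent of $J$. In particular $\beta<\infty$, and so $B=\sup_{j\ge0}2^{jr}\|\one_{A_j}\|_N$ is finite.

\textit{Step 4: upper bound.} Write $q_j=e_{Y_m}(2^j)$. By (E2) and (E5), for $j\ge0$ we have $q_{j+1}\le2q_j$ and
$$\Pr(|Y_m|>2q_j)\le2\exp(-2^{j+1})\le\Pr(A_j).$$
Checking thresholds in each interval $[2q_j,2q_{j+1})$, we see that $|Y_m|$ is stochastically dominated by $2q_0+4\max_{j\ge0}q_j\one_{A_j}$. Take $J$ so large that $e_X(2^J)=\|X\|_\infty$. Then indices $j>J+m$ do not affect the maximum. Hence, for $m>J$,
\begin{equation}\label{eq:upper}
N(X)\lesssim x_{-m}+\big\|V_m(x\one_{[-m,-J)})\big\|_N+\big\|V_m(x^J)\big\|_N.
\end{equation}

\textit{Step 5: the case $p<2$.} Here $\sum_{k<0}x_k<\infty$ by (E4), and the middle term of \eqref{eq:upper} is at most $B\sum_{k<-J}x_k$. Let $m\to\infty$ and then $J\to\infty$. Together with \eqref{eq:lower}, this gives
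$$N(X)\asymp\lim_{J\to\infty}[x^J].$$
Since $N(X)>0$, \eqref{eq:beta} forces $\beta>0$. If $p>1$, then $[\,\cdot\,]/\beta$ extends by continuity to a scale norm $E$, and $N\asymp N_{p,E}$. If $p=1$, then $N(X)\gtrsim\|x\|_{\ell^\infty}=\|X\|_\infty$, and the reverse bound is in Lemma \ref{lem:line}.

\textit{Step 6: the case $p=2$.} We first bound $W_L=\max_{0\le j\le L}2^{j/2}\one_{A_j}$, by the central limit argument of \citet{rodin1975}. There is an absolute constant $c$ such that a standard normal $\Gamma$ satisfies $\Pr(c|\Gamma|\ge z)>e^{-z^2}$ for all $z\ge1$. Since $W_L$ takes finitely many values, $c|S_n\xi|/\sqrt n$ stochastically dominates $W_L$ for large $n$. By \eqref{eq:power}, $\|W_L\|_N\lesssim1$ uniformly in $L$. It follows that
$$\|V_m(y)\|_N\lesssim\|y\|_{\ell^\infty}\qquad\text{if $y$ has finite support in }[-m,\infty).$$

Applying this to both norms in \eqref{eq:upper} gives $N(X)\lesssim\|x\|_{\ell^\infty}$. If $\beta>0$, then \eqref{eq:beta} and \eqref{eq:lower} give the reverse bound.

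Suppose $\beta=0$. Take $J$ so large that $x_k\le2\|X\|_2$ for $k<-J$, which is possible by (E4). The first two terms of \eqref{eq:upper} are then $\lesssim\|X\|_2$, and the third tends to zero as $m\to\infty$ by \eqref{eq:beta}. So $N(X)\lesssim\|X\|_2$. Conversely, $N(X)\gtrsim\mbE|Y_m|$, which tends to $\sqrt{2/\pi}\,\|X\|_2$.
\end{proof}

To return from line elements to budgets of every size, we need nearly shortest paths that behave well under products. Exponential families provide them.

\begin{lemma}\label{lem:arc}
Let $1<p<2$ and let $E$ be a scale norm. The $N_{p,E}$-length of the path $P_u\propto P^{1-u}Q^u$, $0\le u\le1$, is at most $C_p\,d_{p,E}(P,Q)$.
\end{lemma}

These results give the classification without convexity. Theorem \ref{thm:main} follows from it because convexity forces $E$ to be equivalent to $\ell^\infty$.

\begin{theorem}\label{thm:general}
A privacy metric is tight if and only if it is locally tight. This holds if and only if it is equivalent to $d_R$, to $d_1$, to $d_2$, or to $d_{p,E}$ for some $1<p<2$ and some scale norm $E$. The rule of $d_{p,E}$ is $n^{1/p}\theta$, up to constants.
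\end{theorem}

One can also ask for more than tightness. Call $d$ \textit{fully tight} if the distance between $P_1\times\dots\times P_n$ and $Q_1\times\dots\times Q_n$ is determined, up to a constant factor independent of $n$, by the numbers $\theta_i=d(P_i,Q_i)$.

\begin{theorem}\label{thm:full}
A privacy metric is fully tight if and only if it is equivalent to $d_R$, to $d_1$, or to $d_{p,\ell^p}$ for some $1<p<2$. Up to constants, the rules are \eqref{eq:rao}, $\sum_i\theta_i$ and $(\sum_i\theta_i^p)^{1/p}$, respectively. Only the first two cases contain convex metrics.
\end{theorem}

\section{Mechanisms}

In this section we identify the definitions in Table \ref{tab:priv} with their mechanisms and draw the consequences of the classification.

\subsection{Generalized Gaussian mechanism}

The generalized Gaussian mechanism \citep{liu2019} adds noise with density $g_p(\cdot/\sigma)/\sigma$ to a real summary of sensitivity $\Delta$. By the Neyman--Pearson lemma its $d_p$-budget is $\Delta/\sigma$. The first part of the next theorem says that it is the worst case for that budget. This part is the familiar construction of trade-off functions from log-concave noise \citep{dong2022,awan2022}.

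\begin{theorem}\label{thm:gg}
Let $1\le p\le2$.
\begin{enumerate}
\item $d_p$ is a convex privacy metric. If $d_p(P,Q)\le\theta$, then $(P,Q)$ is a post-processing of $(g_p,g_p(\cdot-\theta))$, and $P$ and $Q$ are joined by a $C^1$ path on $[0,1]$ of speed at most $\theta$.
\item The line element of $d_1$ is $\|X\|_\infty$, and $\dpure\le d_1\le2\dpure$.
\item For $p>1$, the line element $N_p$ of $d_p$ satisfies
$$N_p(X)\asymp\|\pi_p(X)\|_{\ell^\infty}\asymp\sup_{s\ne0}\frac{\Lambda_X(s)^{1/p}}{|s|}.$$
\end{enumerate}
\end{theorem}

Our axioms mention only independent repetitions. Adaptive composition is a consequence.

\begin{corollary}
Let $d$ be a tight convex privacy metric with exponent $p$ in \eqref{eq:power}. Suppose that the $i$th release has budget at most $\theta_i$ for every value of the earlier outputs. Then the joint release has budget $\lesssim(\sum_i\theta_i^p)^{1/p}$.
\end{corollary}

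\begin{proof}
We may take $d=d_p$ or $d=d_R$. Join each conditional pair by a $C^1$ path of speed at most $\theta_i$. The score $X$ of the resulting path of joint densities is the sum of the conditional scores, which are martingale differences. For $d_R$ their variances add, and for $d_1$ their sup norms are subadditive. In the other cases, successive conditioning gives $\Lambda_X(s)\lesssim|s|^p\sum_i\theta_i^p$, and part 3 of Theorem \ref{thm:gg} applies. Now integrate along the path.
\end{proof}

\subsection{Laplace mechanism}

For $p=1$ the noise is Laplace. Theorems \ref{thm:general} and \ref{thm:gg} give the following.

\begin{corollary}\label{cor:pure}
A privacy metric satisfies $d(P^n,Q^n)\asymp n\,d(P,Q)$ if and only if it is equivalent to $\dpure$.
\end{corollary}

\citet{blanc2025} ask for axioms that single out pure DP at the level of statistical tasks. Corollary \ref{cor:pure} answers the corresponding question for distances between output laws.

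\subsection{Gaussian mechanism}

We can now state the exact relation between Rao DP and GDP.

\begin{corollary}\label{cor:gdp}
\leavevmode
\begin{enumerate}
\item Up to equivalence, $d_R$ and $d_G$ are the only tight privacy metrics with exponent $p=2$.
\item A privacy metric satisfies $d(P^n,Q^n)\asymp\sqrt n\,d(P,Q)$ if and only if it is equivalent to $d_G$.
\item Every tight privacy metric that is not equivalent to $d_R$ satisfies $d\gtrsim d_G$.
\item $d_R\le d_G$, but no positive Rao budget implies any finite GDP budget.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts 1 and 2 follow from Theorem \ref{thm:general} and the boundedness of $d_R$. For part 3, we have $N_{p,E}\gtrsim N_p$ by Theorem \ref{thm:gg}, and $N_p\gtrsim N_2$ for $1\le p\le 2$ by formula \eqref{eq:M} in the appendix. For part 4, a pair with $d_G=\theta$ is joined by the image of the path $g_2(\cdot-u)$, $0\le u\le\theta$, under a kernel. This image has Fisher information at most one, so $d_R\le\theta$. Finally, as $u\downarrow0$,
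\begin{equation}\label{eq:ber}
d_R(\Ber(u),\Ber(v))\to2\sin^{-1}\sqrt v,\qquad d_G(\Ber(u),\Ber(v))\to\infty,
\end{equation}
and $v>0$ may be arbitrarily small.
\end{proof}

The Bernoulli family is the whole of $\mcP(\{0,1\})$. So \eqref{eq:ber} also separates GDP from the parametric form of Rao DP.

\subsection{Subsampled mechanisms}

If the record that distinguishes two datasets is used only with probability $\lambda\in(0,1]$, the pair $(P,Q)$ becomes $(P,Q_\lambda)$ with $Q_\lambda=(1-\lambda)P+\lambda Q$. Define
$$s_d(\lambda)=\sup\left\{\frac{d(P,Q_\lambda)}{d(P,Q)}:0<d(P,Q)\le1\right\}.$$
We say that $d$ is \textit{amplified by subsampling} if $s_d(\lambda)\to0$ as $\lambda\to0$. The failure of this property for zCDP motivated truncated concentrated DP \citep{bun2018}. The classification shows that the failure is unavoidable within our class.

\begin{corollary}\label{cor:sub}
For a tight convex privacy metric, $s_d$ has the order shown in Table \ref{tab:priv}. Hence an unbounded, tight, convex privacy metric that is amplified by subsampling is equivalent to $\dpure$.
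\end{corollary}

\begin{proof}
For pure DP, use $|\log(1+\lambda(e^z-1))|\asymp\lambda|z|$ for bounded $z$. For Rao DP, $d_R$ is equivalent to the Hellinger distance, whose square is convex. This gives $s_d(\lambda)\lesssim\sqrt\lambda$, and the pairs in \eqref{eq:ber} give the reverse bound.

For $d_p$ with $p>1$, convexity gives $s_d\le1$. Fix a small $\theta$ and take $P=\Ber(G_p(-y))$ and $Q=\Ber(G_p(-y+\theta))$, so that $d_p(P,Q)=\theta$. As $y\to\infty$, the ratio $G_p(-y+\theta/2)/G_p(-y+\theta)$ tends to zero. Hence $d_p(P,Q_\lambda)\ge\theta/2$ for large $y$.
\end{proof}

\section{Discussion}

We have determined all privacy metrics with a tight composition rule. Rao DP and GDP do not measure the same thing, but their shared rule has an explanation: they are the only two solutions of the same requirement. Each has a property that the other lacks. GDP controls rare events, and its square-root rule is accurate for every number of repetitions. The Rao rule stays accurate when different mechanisms are composed. Part 2 of Corollary \ref{cor:gdp} also answers the objection that the Gaussian in GDP is arbitrary, since it recovers GDP from conditions that mention no distribution.

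Each of convexity, tightness and the intrinsic property is needed for the list in Theorem \ref{thm:main}. Without convexity we have $d_{p,\ell^p}$, without tightness we have total variation, and without the intrinsic property we have $\sqrt{\dpure}$. The equivalence constants must also be allowed to depend on the metric, because $\max\{N_2(X),c\|X\|_2\}$ is the line element of a tight metric for every $c>0$.

Our results concern budgets that are single numbers and distances. They do not restrict accounting with whole R\'enyi or trade-off curves. Natural next questions are whether a similar list exists for definitions with two parameters, and how the equivalence constants depend on the constant $C$ in \eqref{eq:tight}.

\appendix

\section{Proofs}\label{ss:proofs}

\subsection{The line element}

\begin{proof}[Proof of Lemma \ref{lem:line}]
Let $d$ be a privacy metric.

\textit{Comparison with randomized response.} For $0\le s<1$ put $b(s)=d(\Ber(\frac{1-s}2),\Ber(\frac{1+s}2))$. By post-processing, $b$ is nondecreasing. We use two reductions, the second of which is that of \citet{kairouz2017}.
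\begin{enumerate}
\item[(i)] If $P$ and $Q$ have total variation distance $\delta$, then $b(\delta/2)\le d(P,Q)$. Indeed, choose $A$ with $Q(A)-P(A)=\delta$, put $m=(P(A)+Q(A))/2$, and output $1$ with probability $(1+\one_A-m)/2$.
\item[(ii)] If $|P-Q|\le s(P+Q)$ pointwise with $0<s<1$, then $d(P,Q)\le b(s)$. Indeed, map $0$ and $1$ to the densities $\frac{P+Q}2-\frac{Q-P}{2s}$ and $\frac{P+Q}2+\frac{Q-P}{2s}$.
\end{enumerate}
Cut the segment from $\Ber(1/4)$ to $\Ber(3/4)$ into $k\ge2$ equal parts. Then (ii) gives $b(1/2)\le kb(1/k)$. Since $d$ is intrinsic, the same two densities are also joined by $k$ steps of size at most $2b(1/2)/k$. One step has total variation at least $1/(2k)$, so (i) gives $b(1/(4k))\le2b(1/2)/k$.

Thus $b(s)\asymp s$ for $s\le1/2$. By (i) and (ii), $d$ is bounded below by a multiple of total variation and is locally Lipschitz. The same reductions give the two bounds on $N$, once $N$ is known to exist.

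\textit{Existence of the line element.} Suppose $P'\ge(1-\lambda)P$ with $0<\lambda<1$. Consider the kernel that keeps the output with probability $1-\lambda$ and otherwise samples from $(P'-(1-\lambda)P)/\lambda$. It gives
\begin{equation}\label{eq:mix}
d\big(P',P'+(1-\lambda)w\big)\le d(P,P+w).
\end{equation}
Fix $P$ and a tangent vector $v$. Let $N_P(v)$ be the lower limit of $d(P',P'+tv)/t$ as $P'\to P$ and $t\downarrow0$, attained along a sequence $(P_j,t_j)$. Fix $\lambda$, and take a convex neighborhood $U$ of $P$ in which each density is at least $1-\lambda$ times each other.

A segment $[P',P'+sv]\subset U$ splits into steps $(1-\lambda)t_jv$ and a remainder of size $O(t_j)$. By \eqref{eq:mix}, each full step has distance at most $d(P_j,P_j+t_jv)$ for large $j$. Letting $j\to\infty$ gives
$$d(P',P'+sv)\le sN_P(v)/(1-\lambda).$$
Since $\lambda$ is arbitrary, the lower limit is a limit. The metric axioms and the total variation bound show that $N_P$ is a norm. The difference quotients are uniformly Lipschitz in $v$, so the convergence is uniform over unit vectors. That is,
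\begin{equation}\label{eq:strict}
\frac{d(P',Q')}{N_P(Q'-P')}\to1\qquad\text{as }P',Q'\to P,\ P'\ne Q'.
\end{equation}

Post-processing gives $N_{KP}(Kv)\le N_P(v)$. Put $X=v/P$ and $N(X)=N_P(v)$. The kernel that reports the value of $X$, and the kernel that resamples the outcome given this value, show that $N(X)$ depends only on the law of $X$. Since $Kv/KP$ is the conditional expectation of $X$ given the output, $N$ is a monotone norm.

\textit{The bijection.} Let $N$ be any monotone norm, and put $N_P(v)=N(v/P)$. The kernel behind \eqref{eq:mix} gives $(1-\lambda)N_{P'}(v)\le N_P(v)$. So near any $P$ the norms $N_{P'}$ are within a factor $1+o(1)$ of the fixed norm $N_P$, for which segments are shortest paths. Hence $d_N$ is an intrinsic distance that induces the usual topology and satisfies \eqref{eq:strict}. It respects post-processing because kernels do not lengthen paths.

Finally, if two privacy metrics satisfy \eqref{eq:strict} with the same norms, then by compactness they give every continuous path the same length. Being intrinsic, they coincide.
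\end{proof}

\subsection{The profile}

\begin{proof}[Proof of Lemma \ref{lem:e}]
(E1) The map is a maximum of seminorms. It is positive because the constraint set contains a neighborhood of $P$. Let $Y=\mbE[X\mid W]$, and let $R$ be a law for $W$. The law $R'=\sum_wR(w)P(\cdot\mid w)$ satisfies $\mbE_{R'}X=\mbE_RY$, and by data processing $\KL(R'\|P)$ is at most the divergence of $R$ from the law of $W$. So $e_Y\le e_X$. Dependence on the law alone follows as in the previous proof.

(E2) Replace $R$ by $P+(R-P)/\lambda$ and use convexity of $\KL$. For large $t$ all point masses are allowed.

(E3) Product laws give the inequality $\ge$. Conversely, let $\bar R$ be the average of the marginals of a law $R$ on $\mcX^n$. Then $n\KL(\bar R\|P)\le\KL(R\|P^n)$ and $\mbE_RS_nX=n\mbE_{\bar R}X$.

(E4) Jensen's inequality gives $s\mbE_RX\le\KL(R\|P)+\Lambda_X(s)$ for all real $s$. For small $|s|$ we have $\Lambda_X(s)\le s^2\|X\|_2^2$. Take $s=\sqrt t/\|X\|_2$.

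(E5) The conditional law given $A$ has divergence $\log(1/\Pr(A))$. Consequently neither $\{X>e_X(t)\}$ nor $\{X<-e_X(t)\}$ can have probability $e^{-t}$ or more.

(E6) By (E2) there is $R$ with $\KL(R\|P)\le t/2$ and $|\mbE_RX|\ge e_X(t)/2$. Consider the event on which $3|S_nX|\ge ne_X(t)$ and $\log(R^n/P^n)\le2nt/3$. By the law of large numbers, its $R^n$-probability tends to one. So for large $n$ its $P^n$-probability is at least $\frac12e^{-2nt/3}\ge e^{-nt}$.
\end{proof}

\subsection{The generalized Gaussian distance}

\begin{proof}[Proof of Theorem \ref{thm:gg}]
Put $h_\theta(u)=G_p(G_p^{-1}(u)+\theta)$. Since $g_p$ is log-concave, $h_\theta$ is concave. By the Neyman--Pearson lemma, $h_\theta(u)$ is the largest power at level $u$ for testing $g_p$ against $g_p(\cdot-\theta)$.

The condition $d_p(P,Q)\le\theta$ says that $\mbE_Q\phi\le h_\theta(\mbE_P\phi)$ for all tests, and likewise with $P$ and $Q$ exchanged. By concavity, it is enough to check indicator functions, and the condition is preserved under mixtures. So $d_p$ is finite and convex. The metric axioms and post-processing are immediate.

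The theorem of \citet{blackwell1953} states that one pair of laws is a post-processing of another if its largest power is no greater at every level. So some kernel $K$ sends $(g_p,g_p(\cdot-\theta))$ to $(P,Q)$. The path $u\mapsto Kg_p(\cdot-u\theta)$ is strictly positive and is $\theta$-Lipschitz for $d_p$. It is $C^1$ because $g_p$ is absolutely continuous with integrable derivative. Hence $d_p$ is intrinsic, which proves part 1.

Differentiating the finite maximum over events gives
$$N_p(X)=\max_{\emptyset\ne A\ne\mcX}\frac{|\mbE[X\one_A]|}{g_p(G_p^{-1}(P(A)))}.$$
The quotient is unchanged when $A$ is replaced by its complement. Since $G_p(-y)\sim g_p(y)/y^{p-1}$ as $y\to\infty$, we have $g_p(G_p^{-1}(u))\asymp u\log^r(1/u)$ for $u\le1/2$. Thus
\begin{equation}\label{eq:M}
N_p(X)\asymp M(X):=\max_{0<P(A)\le1/2}\frac{|\mbE[X\mid A]|}{\log^r(1/P(A))},
\end{equation}
with equality when $p=1$.

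Let $p=1$ and $X\ne0$. Since $X$ is centered, an outcome at which $|X|$ is largest has probability at most $1/2$. So $N_1(X)=\|X\|_\infty$. The integral of the score along any path from $P$ to $Q$ is $\log(Q/P)$, so $\dpure\le d_1$. The scores of the path $P_u\propto P^{1-u}Q^u$ are bounded by $2\dpure(P,Q)$. This proves part 2.

Let $p>1$, and put $H(X)=\sup_{s\ne0}\Lambda_X(s)^{1/p}/|s|$. By (E5) and (E2), $M(X)\lesssim\|\pi_p(X)\|_{\ell^\infty}$. By (E4) with $s=t^{1/p}/H(X)$, $\|\pi_p(X)\|_{\ell^\infty}\le2H(X)$. It remains to show that $H(X)\lesssim1$ when $M(X)=1$.

Let $y\ge2$ and $A=\{X>y\}$. If $P(A)>1/2$, then with $u=1-P(A)$ we would have
$$1<\mbE[X\one_A]=|\mbE[X\one_{A^c}]|\le u\log^r(1/u)\le1.$$
So $P(A)\le1/2$, and the definition of $M$ gives $P(A)\le\exp(-y^q)$, where $q=1/r\ge2$. The same holds for $-X$. Hence $\mbE\exp(|X|^q/2)\lesssim1$.

For $|s|\ge1$, Young's inequality $|sX|\le C|s|^p+|X|^q/2$ now gives $\Lambda_X(s)\lesssim|s|^p$. For $|s|\le1$, Taylor's formula gives $\Lambda_X(s)\le s^2\mbE[X^2e^{|X|}]\lesssim|s|^p$. This proves part 3.
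\end{proof}

\subsection{Exponential paths}

\begin{proof}[Proof of Lemma \ref{lem:arc}]
Write $N=N_{p,E}$ and assume $P\ne Q$. Let $(Q_v)_{0\le v\le1}$ be any piecewise $C^1$ path from $P$ to $Q$, with scores $Y_v$ and length $\ell$. Put $\tau=\ell^p$. We show that the exponential path has length at most $C_p\ell$.

By (E2), $e_Y(t)\le2t^rN(Y)$ for every score $Y$ and every $t>0$. For any law $R$, the function $h(v)=\KL(R\|Q_v)+\tau$ therefore satisfies
$$|h'(v)|=|\mbE_RY_v|\le2h(v)^rN(Y_v).$$
So $h^{1/p}$ varies by at most $2\ell$ along the path. Since $h^{1/p}\ge\ell$ and $3^p\le9$, we get
\begin{equation}\label{eq:nine}
\KL(R\|Q_v)+\tau\le9\big(\KL(R\|Q_w)+\tau\big)\qquad\text{for all }v,w\in[0,1].
\end{equation}

Let $Z=\log(Q/P)$ and $\psi(u)=\log\mbE_Pe^{uZ}$. For real $u$ put $P_u=e^{uZ-\psi(u)}P$, which has score $X_u=Z-\mbE_{P_u}Z$. For every $R$,
\begin{equation}\label{eq:ident}
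(1-u)\KL(R\|P)+u\KL(R\|Q)=\KL(R\|P_u)-\psi(u).
\end{equation}
Take $R=P_u$ with $u=9/8$ and with $u=-1/8$. Then \eqref{eq:nine} gives $\psi(9/8)\le\tau$ and $\psi(-1/8)\le\tau$. The function $\psi$ is convex and vanishes at $0$ and $1$, so
\begin{equation}\label{eq:slope}
|\psi'|\le16\tau\qquad\text{on }[-1/16,17/16].
\end{equation}

\textit{Scales $t\ge\tau$.} Let $u\in[0,1]$ and $\KL(R\|P_u)\le t$. By \eqref{eq:ident} and \eqref{eq:slope}, one of $\KL(R\|P)$ and $\KL(R\|Q)$ is at most $17t$. By \eqref{eq:nine}, $\KL(R\|Q_v)\le162t$ for all $v$. Since $Z=\int_0^1Y_v\,dv$, (E2) gives $|\mbE_RZ|\le162\int_0^1e_{Y_v}(t)\,dv$. This applies to $R=P_u$ as well, so
$$e_{X_u}(t)\le324\int_0^1e_{Y_v}(t)\,dv.$$
By the triangle inequality for $E$, the part of $\pi_p(X_u)$ with $2^k\ge\tau$ has $E$-norm at most $324\ell$.

\textit{Scales $t<\tau$.} Put $s=\frac1{16}\sqrt{t/\tau}$. Both $\Lambda_{X_u}(s)$ and $\Lambda_{X_u}(-s)$ are nonnegative, and their sum is
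$$\psi(u+s)+\psi(u-s)-2\psi(u)=\int_{-s}^s(s-|w|)\,\psi''(u+w)\,dw.$$
By \eqref{eq:slope}, the integral of this expression over $u\in[0,1]$ is at most $32\tau s^2$. Then (E4) gives
$$\int_0^1e_{X_u}(t)\,du\le t/s+32\tau s=18\sqrt{t\tau}.$$
Since $\|\cdot\|_E\le\|\cdot\|_{\ell^1}$ and $r<1/2$, these scales contribute to the length at most
$$18\sqrt\tau\sum_{2^k<\tau}2^{k(1/2-r)}\le C_p\tau^{1-r}=C_p\ell.$$
Add the two contributions and take the infimum over the paths $(Q_v)$.
\end{proof}

\subsection{The classification theorems}

Given $p$ and $k\ge0$, put $\xi_k=2^{-k/p}S_{2^k}\xi$. By \eqref{eq:shift}, its profile is $\pi_p(\xi)$ shifted by $k$. Also $\pi_p(\xi)_0=1$, because $\log2\le1$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Tightness implies local tightness. If $d$ is locally tight, then Lemma \ref{lem:exp} and Theorem \ref{thm:norms} determine its line element. Theorem \ref{thm:gg} and Lemma \ref{lem:line} then show that $d$ is equivalent to one of the listed metrics.

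It remains to verify the stated rules, each of which is preserved under equivalence. For $d_R$ use \eqref{eq:rao}. For $d_1$ use $\dpure(P^n,Q^n)=n\dpure(P,Q)$. For $d_2$ use \eqref{eq:zg}.

For $d_{p,E}$, equation \eqref{eq:shift} gives $N_{p,E}(S_nX)=n^{1/p}N_{p,E}(X)$ when $n$ is a power of two. Monotonicity in $n$ then gives \eqref{eq:power}. Let $\mathcal L(P,Q)$ be the length of the exponential path. The exponential path from $P^n$ to $Q^n$ is $P_u^n$, so Lemma \ref{lem:arc} yields
$$d_{p,E}(P^n,Q^n)\asymp\mathcal L(P^n,Q^n)\asymp n^{1/p}\mathcal L(P,Q)\asymp n^{1/p}d_{p,E}(P,Q),$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The metrics $d_p$ are convex by Theorem \ref{thm:gg}. The metric $d_R$ is convex because $\cos(d_R/2)$ averages under mixtures on disjoint unions. For $1<p<2$ we have $d_p\asymp d_{p,\ell^\infty}$. So by Theorem \ref{thm:general} all the listed metrics are tight, with the stated rules. These rules have different orders of growth in $n$, so no two of the metrics are equivalent.

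It remains to show that if $d$ is convex and its line element $N$ is equivalent to $N_{p,E}$, then $E$ is equivalent to $\ell^\infty$. Differentiating the convexity inequality shows that $N(X)\le\max_iN(X_i)$ when the law of $X$ is a mixture of the laws of centered variables $X_i$.

Fix $J$, and let $X$ be the uniform mixture of $\xi_m,\dots,\xi_{m+J}$. Then $N(X)\lesssim1$. For $m\le k\le m+J$, the variable $X$ equals $2^{kr}$ with probability at least $2^{-2^k}/(J+1)$. If $m$ is large, this is at least $\exp(-2^k)$. By (E5), $\pi_p(X)\ge\one_{[m,m+J]}$.

Thus $\|\one_{[0,J]}\|_E\lesssim1$ uniformly in $J$. By monotonicity and shift invariance, $\|x\|_E\lesssim\|x\|_{\ell^\infty}$ for finitely supported $x$. By continuity the same holds on $\ell^1(\mbZ)$. Hence $d\asymp d_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Let $d$ be fully tight. Then it is tight, with line element $N$ and exponent $p$. We first show that independent, nonzero, centered variables satisfy
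\begin{equation}\label{eq:lp}
N\Big(\sum_iX_i\Big)^p\asymp\sum_iN(X_i)^p.
\end{equation}
As in Lemma \ref{lem:exp}, we have $N(\sum_iX_i)\asymp N(\sum_iY_i)$ whenever the $Y_i$ are independent and $N(Y_i)=N(X_i)$ for each $i$. Choose $L$ with $LN(X_i)^p\ge1$ for all $i$, and put $n_i=\lceil LN(X_i)^p\rceil$. By \eqref{eq:power} we may take $Y_i=c_iS_{n_i}\xi$ with $c_i\asymp L^{-1/p}$. The norm of $\sum_iY_i$ is convex and even in each $c_i$, hence nondecreasing in each $c_i\ge0$. It is therefore of order $L^{-1/p}(\sum_in_i)^{1/p}$, which proves \eqref{eq:lp}.

Next we exclude $d\asymp d_2$. Given $n$, there is $X$ with $\|\pi_2(X)\|_{\ell^\infty}=1$ and $\|X\|_2\le1/(2n)$. Otherwise we would have $d_2\lesssim d_R$, contrary to \eqref{eq:ber}. By (E2) and (E4), $\pi_2(X)\le1/n$ outside some set of $J$ consecutive indices. Take independent variables $X_i=2^{-iJ/2}S_{2^{iJ}}X$ for $1\le i\le n$. By \eqref{eq:shift} and (E1), the profile of their sum is at most $2$ at every index. For large $n$ this contradicts \eqref{eq:lp}.

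Now let $1<p<2$ and $N\asymp N_{p,E}$. Let $x\ge0$ have finite support in $[0,\infty)$, and take the $\xi_k$ independent. By (E1), the profile $y$ of $\sum_kx_k\xi_k$ satisfies $x\le y\le x*\pi_p(\xi)$, where $*$ is convolution. Since $\pi_p(\xi)$ is summable, $\|y\|_E\asymp\|x\|_E$. Then \eqref{eq:lp} gives $\|x\|_E\asymp\|x\|_{\ell^p}$. By shift invariance and continuity, $d\asymp d_{p,\ell^p}$. The proof of Theorem \ref{thm:main} shows that such a $d$ is not convex.

For the converse, $d_R$ is fully tight by \eqref{eq:rao}. With $Z=\log(Q/P)$, the quantity $\max Z-\min Z$ is additive over products and lies between $\dpure$ and $2\dpure$. So $d_1$ is fully tight.

For $1<p<2$, define
$$N^*(X)=\Big(\int_{\mbR}\Lambda_X(s)\,|s|^{-1-p}\,ds\Big)^{1/p}.$$
The integral is finite, positive for $X\ne0$, convex in $X$, and absolutely homogeneous of degree $p$. It does not increase under conditional expectation, and it is additive over independent sums. So $N^*$ is a monotone norm that satisfies \eqref{eq:lp} with equality. Theorem \ref{thm:norms} and the convolution argument above give $N^*\asymp N_{p,\ell^p}$.

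Let $\theta_i=d_{N^*}(P_i,Q_i)$, and let $\Theta$ be the $d_{N^*}$-distance between the two products. Taking the product of nearly shortest paths of constant speed gives $\Theta\le(\sum_i\theta_i^p)^{1/p}$. For the other direction, let $X_{i,u}$ be the scores of the exponential paths from $P_i$ to $Q_i$. Lemma \ref{lem:arc} and Minkowski's inequality give
$$\Theta\gtrsim\int_0^1\Big(\sum_iN^*(X_{i,u})^p\Big)^{1/p}du\ge\Big(\sum_i\Big(\int_0^1N^*(X_{i,u})\,du\Big)^p\Big)^{1/p}\ge\Big(\sum_i\theta_i^p\Big)^{1/p}.$$
So $d_{N^*}$ is fully tight, and so is every privacy metric equivalent to it.
\end{proof}

\end{document}
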